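\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\bk}{\bar\kappa}

\title{From Square-Root to Cube-Root Regret:\\ The Optimal Classical-to-Quantum Reduction in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
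\maketitle

\begin{abstract}
Quantum algorithms attain polylogarithmic regret in several reinforcement learning (RL) problems whose classical regret is of order $\sqrt T$. Zhong et al.\ asked whether a general reduction lies behind these results. We answer this question for agents that pay for the policies they actually execute, possibly in superposition. If a finite model class $\cM$ has classical regret $O(\sqrt T)$, then it has quantum regret $T^{1/3}\,\mathrm{poly}(\log|\cM|,\log T)$, and the exponent $1/3$ cannot be improved. More generally, the optimal reduction maps the exponent $\alpha$ to $\alpha/(2-\alpha)$. If each episode must use one definite policy, as in the standard model of quantum bandits, then no reduction improves on $\sqrt T$. These statements follow from our main result, which determines the minimax quantum regret of \emph{every} finite model class, for both kinds of agent, up to a factor $\mathrm{poly}(\log|\cM|,\log T)$. The answer is an explicit information ratio. The main algorithmic tool is a form of amplitude amplification that limits the weight of each policy according to its unknown suboptimality.
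\end{abstract}

\section{Introduction}

An RL agent has to learn about its environment while collecting reward, and its regret over $T$ episodes measures the price of learning. For classical agents this price is well understood. It is of order $\sqrt T$ in the standard settings, and for a general model class it is governed by the decision-estimation coefficient \citep{foster2021,foster2023}.

Quantum access to the environment changes the rates. \citet{wan2023} obtained polylogarithmic regret for multi-armed and linear bandits, and \citet{zhong2023} did so for tabular and linear mixture Markov decision processes (MDPs). These results are proved one problem at a time. \citet{zhong2023} therefore asked whether logarithmic regret extends to general function approximation, and whether every classical $\sqrt T$ guarantee can be turned into a logarithmic quantum one. We study the question behind both:
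\begin{center}
\emph{What is the minimax quantum regret of an arbitrary model class,\\ and how much of the classical regret can a quantum agent always remove?}
\end{center}

We consider two kinds of quantum agent. A \emph{definite} agent picks one policy per episode and runs it, or its inverse, on a quantum state. A \emph{coherent} agent may also hold the policy in superposition. In every episode, either agent pays the expected suboptimality of the policy held in its register at that moment.

\paragraph{Contributions.} Our bounds are tight up to $\mathrm{poly}(\log|\cM|,\log T)$ and do not depend on the number of states, actions or policies.
\begin{itemize}
\item We characterize the minimax regret of every finite model class, for definite agents (Theorem~\ref{thm:def}) and for coherent agents (Theorem~\ref{thm:coh}). This gives a necessary and sufficient condition for polylogarithmic regret.
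\item We show that classical regret $T^\alpha$ always yields coherent regret $T^{\alpha/(2-\alpha)}$, and that this exponent is optimal for every $\alpha\in(0,1)$ (Theorem~\ref{thm:red}). Thus $\sqrt T$ becomes $T^{1/3}$, and it does not become logarithmic in general.
\item We give a class on which classical and definite agents both have regret $\Theta(\sqrt T)$, while coherent agents have polylogarithmic regret (Theorem~\ref{thm:sep}).
\end{itemize}
The results are information-theoretic: our algorithm reads the model class and is not computationally efficient. The $T^{1/3}$ barrier depends on charging the executed policy, and Remark~\ref{rem:nominal} explains what happens under a nominal charge.

\paragraph{Challenges and Technical Overview.} There are three obstacles.
\begin{itemize}
\item A general class has no low-dimensional parameter to which mean estimation could be applied.
\item A quadratic saving in episodes does not give a quadratic saving in regret. Amplitude amplification moves weight onto the informative policies, and these may be the expensive ones.
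\item The price of a policy depends on the unknown model, so the agent cannot decide in advance how much weight each policy may carry.
\end{itemize}
We address them as follows.
\begin{itemize}
\item We compare the environment with a policy-by-policy median of the surviving models. Either outcome of this comparison removes half of them.
\item We measure the information in a policy against the geometric mean of its prices under the two models to be distinguished. An adversary argument shows that no agent beats this ratio.
\item We attain the ratio by interleaving Grover iterations with measurements of the price, at all precisions, on a dyadic schedule. Amplitude on a policy then grows for a time inversely proportional to its true price. Amplitude removed by these measurements is itself evidence against the median, so the regret it causes is offset by a proportional chance of ending the comparison.
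\end{itemize}

\section{Preliminaries}

\paragraph{Episodic Decision Processes.} Let $\Pi$ be a finite set of policies, for example all deterministic policies of a finite episodic MDP. Let $Z$ be the finite set of trajectories. Each trajectory has a known return in $[0,1]$; for an MDP of horizon $H$, divide the total reward by $H$. A model $M$ assigns a distribution $M_\pi$ on $Z$ to each $\pi\in\Pi$. We write $V_M(\pi)$ for the expected return, and
\[
V_M^*=\max_{\pi\in\Pi}V_M(\pi),\qquad g_M(\pi)=V_M^*-V_M(\pi).
\]

\paragraph{General Model Classes.} The true model $M^\star$ belongs to a known finite class $\cM$, on which we assume nothing else. Put
\[
\psi_{M,\pi}=\sum_{z\in Z}\sqrt{M_\pi(z)}\,\ket z,\qquad \rho_\pi(M,M')=\|\psi_{M,\pi}-\psi_{M',\pi}\|\le\sqrt2 .
\]
The Hellinger distance $\rho_\pi$ dominates total variation, so
\begin{equation}\label{eq:lip}
|V_M(\pi)-V_{M'}(\pi)|\le\rho_\pi(M,M').
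\end{equation}
Throughout, $T\ge2$ and $L=\log_2(2|\cM|)$. The letter $C$ denotes absolute constants, and $\tO$ hides fixed powers of $\log(2TL)$.

\section{Quantum Reinforcement Learning}

\subsection{Quantum Computing}
We use two known subroutines.

\begin{lemma}[Amplitude estimation with median amplification; \citealp{brassard2002}]\label{lem:ae}
Let $U$ be a unitary and $P$ a known projector with $\|PU\ket0\|=\sin\theta$, where $\theta\in[0,\pi/2]$. For $e,\varepsilon\in(0,1]$, a circuit with a fixed sequence of $O(e^{-1}\log(2/\varepsilon))$ controlled calls to $U$ and $U^\dagger$ returns $\theta$ to within $e$, except with probability $\varepsilon$.
\end{lemma}

\begin{lemma}[Classical shadows; \citealp{huang2020}]\label{lem:shadow}
Given $K$ known pure states, $O(e^{-2}\log(2K/\varepsilon))$ copies of an unknown state suffice to estimate its fidelity with each of them to within $e$, except with probability $\varepsilon$.
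\end{lemma}

\subsection{Quantum-Accessible Environments}
For each $\pi$, the environment provides a unitary $U_\pi$ with $U_\pi\ket0=\psi_{M^\star,\pi}$, where $\ket0$ is a blank state orthogonal to all trajectories. Nothing else is promised about $U_\pi$. In the setting of \citet{zhong2023}, $U_\pi$ is a rollout, which calls each of the $H$ transition oracles once. An \emph{episode} is one application of
\[
\sum_{\pi\in\Pi}\ \sum_{b\in\{-1,0,1\}}\ket{\pi,b}\bra{\pi,b}\otimes U_\pi^{\,b}.
\]
By Lemma~\ref{lem:ae}, $O(e^{-1}\log(2/\varepsilon))$ episodes estimate $V_{M^\star}(\pi)$ to within $e$. The same holds for the distance from $\psi_{M^\star,\pi}$ to a known unit vector with nonnegative entries. Both circuits can be run controlled on $\pi$.

\subsection{Quantum Exploration Problem}
Between episodes the agent may apply any quantum operation that does not depend on the environment. Let $w_t(\pi)$ be the probability that a measurement of the policy register just before episode $t$ would return $\pi$, averaged over all earlier randomness. The regret is
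\[
\mathrm{Regret}(T)=\sum_{t=1}^T\sum_{\pi}w_t(\pi)\,g_{M^\star}(\pi).
\]
Forward, inverse and idle ($b=0$) episodes are all charged. We compare three kinds of agent:
\begin{itemize}
\item a \emph{coherent} agent is unrestricted;
\item a \emph{definite} agent measures its policy register before every episode;
\item a \emph{classical} agent picks $\pi$ and receives a sample from $M^\star_\pi$.
\end{itemize}
The algorithms of \citet{wan2023}, and the linear mixture algorithm of \citet{zhong2023}, are definite. We write $\fR_\coh(T)\le\fR_\df(T)\le\fR_\cl(T)$ for the three minimax regrets, where the worst case is over $M^\star\in\cM$ and over the unitaries $U_\pi$.

\section{Warmup: Results for Definite Agents}\label{sec:def}

Regret is forced by priors under which no policy is likely to be good.

\begin{definition}
For a distribution $\nu$ on $\cM$, the \emph{median gap} of $\pi$ is $m_\nu(\pi)=\max\{x:\nu(g_M(\pi)\ge x)\ge1/2\}$. For $\Delta\in(0,1]$, we call $\nu$ \emph{$\Delta$-ambiguous} if $m_\nu(\pi)>\Delta$ for every $\pi$, and the values $V_M^*$ on its support lie in an interval of length $\Delta/2$.
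\end{definition}
Note that $\nu(g_M(\pi)\le m_\nu(\pi))\ge1/2$, and that $m_\nu(\pi)>\Delta$ is equivalent to $\nu(g_M(\pi)\le\Delta)\le1/2$. With $M,M'$ drawn independently from $\nu$, define the information ratios
\[
\Gamma_\cl(\Delta,\nu)=\min_\pi\frac{m_\nu(\pi)}{\E\,\rho_\pi(M,M')^2},\qquad
\Gamma_\df(\Delta,\nu)=\min_\pi\frac{m_\nu(\pi)}{\E\,\rho_\pi(M,M')},
\]
where division by zero gives $+\infty$. For each kind $\bullet$ of agent, let $\Gamma_\bullet(\Delta)$ be the larger of $1$ and the supremum of $\Gamma_\bullet(\Delta,\nu)$ over $\Delta$-ambiguous $\nu$. Set
\begin{equation}\label{eq:coef}
\fc_\bullet(T)=\sup_{0<\Delta\le1}\min\{T\Delta,\ \Gamma_\bullet(\Delta)\}.
\end{equation}

Algorithm~\ref{alg:main} serves both kinds of quantum agent. It keeps a number $u$ and a fallback policy $\pi_0$ that satisfy
\begin{equation}\label{eq:inv}
u-8\Delta\le V_{M^\star}(\pi_0)\le V^*_{M^\star}\le u .
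\end{equation}

\begin{algorithm}[t]
\caption{Quantum Halving, for $\bullet\in\{\df,\coh\}$ (halted after $T$ episodes)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\Delta:=1/8$ and $u:=1$, and choose any $\pi_0$.
\WHILE{$\Gamma_\bullet(\Delta)<T\Delta$ and $u\ge0$}
\STATE Start a phase with $\cV:=\{M\in\cM:u-\Delta/2\le V_M^*\le u\}$ and $B:=16\,\Gamma_\bullet(\Delta)$.
\WHILE{$\cV\neq\emptyset$ and no policy has been accepted in this phase}
\IF{some $\pi$ has $g_M(\pi)\le\Delta$ for at least a quarter of the models in $\cV$}
\STATE Run $\textsc{Check}(\pi)$. If it rejects, delete these models from $\cV$.
\ELSE
\STATE Compute the medians $\varphi_\pi$ and the design $p$, and run \textsc{Audit} (Algorithm~\ref{alg:audit}).\label{line:audit}
\STATE On an alarm at $\pi$, set $\cV:=\textsc{Localize}(\pi)$. Otherwise delete all exposed models.
\ENDIF
\ENDWHILE
\STATE If $\pi$ was accepted, set $\pi_0:=\pi$ and $\Delta:=\Delta/2$. Otherwise set $u:=u-\Delta/2$.
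\ENDWHILE
\STATE Play $\pi_0$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\paragraph{Checking a popular policy.} $\textsc{Check}(\pi)$ estimates $V_{M^\star}(\pi)$ to within $e=1,\frac12,\dots,\Delta$ in turn. It rejects as soon as an estimate is below $u-2\Delta-e$, and accepts if none is.

\paragraph{Median and design.} For each $\pi$, consider closed balls centered at the vectors $\psi_{M,\pi}$, $M\in\cM$. Let $\varphi_\pi$ be the center of a smallest such ball that contains $\psi_{M,\pi}$ for more than half of the $M\in\cV$. Let $\bar V(\pi)$ be the expected return under $\varphi_\pi$. Define the deviations and prices
\[
\rho_M(\pi)=\|\psi_{M,\pi}-\varphi_\pi\|,\qquad \kappa_M(\pi)=\Delta+|u-V_M(\pi)|,\qquad \bk(\pi)=\Delta+|u-\bar V(\pi)|.
\]
By \eqref{eq:lip}, $|\kappa_M-\bk|\le\rho_M$. Under \eqref{eq:inv}, $g_{M^\star}\le\kappa_{M^\star}$.

A \emph{design} is a function $p\ge0$ on $\Pi$ with $\sum_\pi p(\pi)\bk(\pi)=\Delta/2$. Its total mass is at most $1/2$. We give the remaining mass to a label $\bot$, which stands for idling at $\pi_0$. For a definite agent, a model $M$ is \emph{exposed} if
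\begin{equation}\label{eq:expdef}
\sum_\pi p(\pi)\rho_M(\pi)\ge\Delta/B .
\end{equation}
The algorithm picks a design that exposes more than half of $\cV$. One exists by Lemma~\ref{lem:design}.

\paragraph{Audit and localization.} The definite audit samples policies from $p$ and tests them against $\varphi_\pi$ at random precisions. If $M^\star$ is exposed, it raises an alarm at a policy where $M^\star$ deviates from the median. Then $\textsc{Localize}(\pi)$ finds balls of radius $2,1,\frac12,\dots$ that contain $\psi_{M^\star,\pi}$, using Lemma~\ref{lem:refine}. It stops at the first ball that holds at most half of $\cV$, and returns the models of $\cV$ in that ball.

\begin{theorem}\label{thm:def}
For every finite class, $\ \fc_\df(T)/C-1\le\fR_\df(T)\le\tO\big(L^2\,\fc_\df(T)\big)$.
\end{theorem}
\begin{proof} The lower bound is proved in Appendix~\ref{app:lower}, and the upper bound in Appendices~\ref{app:audit} and~\ref{app:upper}.
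\end{proof}

The ratio is bounded under a low-rank condition in the style of \citet{du2021}. This accounts for the logarithmic rates in the familiar settings.

\begin{proposition}\label{prop:rank}
Let $\pi_M$ be an optimal policy of $M$. Suppose that for each $M'\in\cM$ there are maps $X,Y:\cM\to\mathbb R^d$ such that, for all $M,N\in\cM$,
\[
V_M^*-V_{M'}(\pi_M)=\langle X(M),Y(M)\rangle,\qquad |\langle X(N),Y(M)\rangle|\le A\,\rho_{\pi_N}(M,M'),
\]
where $A\ge1$. Then $\Gamma_\df(\Delta)\le576Ad$ for all $\Delta$, and so $\fR_\df(T)=\tO(AdL^2)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:cons}, which also verifies the condition for linear mixture MDPs.
\end{proof}

\section{Results for Coherent Agents}

For coherent agents the ratio involves the price of a policy under both models:
\[
\Gamma_\coh(\Delta,\nu)=\min_\pi\left(\E\,\frac{\rho_\pi(M,M')^2}{(\Delta+g_M(\pi))(\Delta+g_{M'}(\pi))}\right)^{-1/2}.
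\]
We define $\Gamma_\coh(\Delta)$ and $\fc_\coh(T)$ as before. Algorithm~\ref{alg:main} changes in two places. First, a model $M$ is now \emph{exposed} if
\begin{equation}\label{eq:expcoh}
\sum_\pi p(\pi)\,\frac{\rho_M(\pi)^2}{\kappa_M(\pi)}\ge\frac{\Delta}{B^2}.
\end{equation}
Second, the audit has to detect \eqref{eq:expcoh} with regret $\tO(B)$, although it does not know the prices $\kappa_{M^\star}$. It does so as follows. Every estimation circuit has error probability $\varepsilon=(2TL)^{-C}$, for a large constant $C$.

\paragraph{Flags.} A \emph{precision} is a number $\eta=2^{-i}$ with $\Delta/(4B)\le\eta\le1$. Controlled on the label $\pi$, the flag circuit estimates $\rho_{M^\star}(\pi)$ to within $\eta/5$. It sets a flag qubit if the estimate is at least $3\eta/4$ and $\bk(\pi)\le4B\eta$. The label $\bot$ is never flagged. Let $\ket a$ be the result of running this circuit, without measurement, on the superposition of labels with amplitudes $\sqrt p$. Let $P$ be the projector onto the flag being set.

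\paragraph{Price filters.} Controlled on the flag and the label, the \emph{filter with threshold $c$} estimates $\kappa_{M^\star}(\pi)$ to within $\min\{1,c/3\}$ on fresh ancillas. It writes a failure bit if the estimate exceeds $3c/2$. It then measures this bit and, if the bit is zero, undoes the estimation and measures whether the ancillas are blank. The filter \emph{fires} if the bit is one or the ancillas are not blank. This can happen only on the flagged part of the state.

\paragraph{Schedule.} A \emph{length} is a power of two $J$ with $1\le J\le4B/\Delta$. A definite agent uses only $J=1$ and measures the label first. Since $B/\Delta\le16T$, there are at most $\ell=O(\log T)$ precisions and at most $\ell$ lengths. Let $o(j)$ be the largest power of two that divides $j$.

\begin{algorithm}[t]
\caption{\textsc{Audit}}\label{alg:audit}
\begin{algorithmic}[1]
\FOR{each of $\lceil C\ell^3(B/\Delta)\log(1/\varepsilon)\rceil$ slots}
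\STATE Draw a precision $\eta$ and a length $J$ uniformly. With probability $1-\eta/J$, skip this slot.
\STATE Start a \emph{trial} by preparing $\ket a$.
\IF{$J\ge2$}
\FOR{$j=1,\dots,J$}
\STATE Apply $(2\ket a\bra a-I)(I-2P)$, and then the filter with threshold $B\eta/o(j)$.
\STATE If the filter fires, measure the label $\pi$ and \textbf{return} an alarm at $\pi$.
\ENDFOR
\ENDIF
\STATE Measure the flag. If it is set, measure the label $\pi$ and \textbf{return} an alarm at $\pi$.
\ENDFOR
\STATE \textbf{return} no alarm.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coh}
For every finite class, $\ \fc_\coh(T)/C-1\le\fR_\coh(T)\le\tO\big(L^2\,\fc_\coh(T)\big)$.
\end{theorem}
\begin{proof}
We outline the upper bound; the full proof is in Appendices~\ref{app:lower}--\ref{app:upper}. A flagged policy of price $\kappa$ gains amplitude for about $B\eta/\kappa$ iterations before a filter removes it. Summing over policies shows that, if $M^\star$ is exposed, a slot raises an alarm with probability $\zeta$ at least of order $\Delta/B$, up to logarithms. The same calculation shows that the expected regret of a slot is $\tO(\Delta+B\zeta)$, whatever the true model is. The audit stops at its first alarm, so it costs $\tO(B)$. A localization costs $\tO(LB)$, and there are $O(L\log T)$ audits.
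\end{proof}

Comparing the coherent ratio with the classical one gives the reduction.

\begin{theorem}[Optimal reduction]\label{thm:red}
\leavevmode
\begin{enumerate}
\item[(a)] For every finite class and all integers $T\ge2$ and $N\ge1$,
\[
\fR_\coh(T)\le\tO(L^2)\cdot\Big(\sqrt{1+\fR_\cl(N)}+\frac TN\big(1+\fR_\cl(N)\big)\Big).
\]
In particular, suppose that $\fR_\cl(N)\le AN^\alpha$ for all $N$, with $A\ge1$ and $\alpha\in(0,1)$. Then
\[
\fR_\coh(T)=\tO\big(L^2A^{1/(2-\alpha)}\,T^{\alpha/(2-\alpha)}\big),
\]
which is $\tO(L^2A^{2/3}T^{1/3})$ for $\alpha=1/2$.
\item[(b)] For every $\alpha\in(0,1)$ and $T\ge2$, there is a class of at most $T^2$ MDPs of horizon two, with $\Pi$ the deterministic policies, such that $\fR_\cl(N)\le N^\alpha$ for all $N$ and $\fR_\coh(T)=\Omega(T^{\alpha/(2-\alpha)})$.
\end{enumerate}
\end{theorem}

Superposition over policies is indispensable for part (a).

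\begin{theorem}\label{thm:sep}
For every $T\ge2$, there is a class of $\lceil\sqrt T\rceil$ deterministic MDPs of horizon two such that $\fR_\cl(N)\le\sqrt N$ for all $N$, $\ \fR_\df(T)=\Omega(\sqrt T)$, and $\fR_\coh(T)\le\mathrm{poly}(\log T)$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:red} and~\ref{thm:sep}] See Appendix~\ref{app:cons}. Both examples have a single transition, so their lower bounds hold with direct access to the transition oracle.
\end{proof}

\begin{remark}[Executed and nominal charges]\label{rem:nominal}
\citet{zhong2023} also allow stochastic policies, and charge such a policy its value on a fresh rollout, regardless of the state on which it is run. This nominal charge agrees with ours for deterministic policies and for fresh rollouts. It does not agree in general, and Theorem~\ref{thm:red}(b) does not apply to it. Take the example in that theorem with $\alpha=1/2$. An agent may give the expensive action probability $T^{-2/3}$ and amplify for $O(T^{2/3})$ episodes, at a nominal charge of $O(1)$. Yet the expensive action has constant weight in a constant fraction of those episodes. Our definition counts that weight. Theorems~\ref{thm:def} and~\ref{thm:coh} hold for any finite $\Pi$, so they also cover the nominal charge if stochastic policies are listed as elements of $\Pi$.
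\end{remark}

\begin{remark}[Infinite classes]
The upper bounds extend to a class with a finite $T^{-2}$-net in the metric $\max_\pi\rho_\pi$, with $L$ computed from the net. Indeed, each $U_\pi$ is then within $T^{-2}$ in operator norm of a valid oracle for the nearest model in the net. This perturbation changes every state of the agent by $O(1/T)$, and the regret by $O(1)$.
\end{remark}

\section{Related Works}

The closest work is \citet{zhong2023}, from which we take the oracle and the question. Other regret bounds concern particular classes: tabular MDPs \citep{ganguly2023}, and multi-armed and linear bandits \citep{wan2023}. For these bandits, \citet{liu2026a,liu2026b} proved lower bounds that are logarithmic in $T$. We know of no published characterization of quantum regret for general classes.

On the classical side, $\Gamma_\cl$ is a variant of the information ratio \citep{russo2016} and of the constrained decision-estimation coefficient \citep{foster2023}. Our classical lower bound uses the change of measure that is standard in that theory, whose upper and lower bounds are also separated by a dependence on $\log|\cM|$. Instances with an expensive revealing action are a familiar device there \citep{amin2011,foster2021}. We also draw on the following lines of work.
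\begin{itemize}
\item Decisions in superposition: \citet{wang2021} identify a best arm with superposed queries, without a regret objective. \citet{li2022} charge regret at a point reported separately from the query. \citet{ambainis2025} point out the difficulty of defining regret in superposition, and move the quantum queries into uncharged phases. Our charge is a version of the Las Vegas query complexity of \citet{belovs2023}, with weights that depend on the unknown input.
\item Halving: testing against a majority hypothesis goes back to exact learning \citep{hegedus1995}, and \citet{atici2005} combined it with Grover search. Our quantum lower bounds use the adversary method \citep{ambainis2002}. Lemma~\ref{lem:refine} adapts the bootstrapping used in Heisenberg-limited tomography \citep{haah2023,zhao2023}.
\item Search with costs: the audit is related to variable-time amplitude amplification \citep{ambainis2012} and to interaction-free measurement \citep{elitzur1993,lin2016}. Its new feature is that it controls the price-weighted query mass when the prices are themselves unknown.
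\end{itemize}

\section{Conclusion}

The minimax regret of a quantum agent on a finite model class is determined by an information ratio. When executed policies are charged, the best general guarantee turns $\sqrt T$ into $T^{1/3}$, and attaining it requires policies in superposition. Three questions remain.

\paragraph{Dependence on the class size.} Our upper and lower bounds differ by $\log^2|\cM|$ and further logarithms. The bounds are therefore not sharp in the dimension of a linear class, and they are weak for nonparametric classes.

\paragraph{Oracles with garbage.} Our distance estimates use the clean amplitudes assumed by \citet{zhong2023}. The lower bounds remain valid when unknown garbage is allowed, but our proofs of the upper bounds do not.

\paragraph{Efficient reductions.} It would be useful to attain the exponent $1/3$ using only calls to a given classical algorithm and an estimation oracle.

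\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

For a trajectory state $\psi$, we use the oracle $U=I-(\ket0-\psi)(\ket0-\psi)^\dagger$, which exchanges $\ket0$ and $\psi$. Two such oracles satisfy $\|U-U'\|\le2\|\psi-\psi'\|$. We purify all measurements and randomness. We also use that, for any measurement, the outcome distributions on pure states $\Psi$ and $\Psi'$ have total variation distance at most $\sqrt{2(1-\mathrm{Re}\langle\Psi,\Psi'\rangle)}$.

Fix a $\Delta$-ambiguous $\nu$ and write $m=m_\nu$. By \eqref{eq:coef}, the next two lemmas imply
\begin{equation}\label{eq:lower}
\fc_\bullet(T)\le C\,(1+\fR_\bullet(T))\qquad\text{for }\bullet\in\{\cl,\df,\coh\}\text{ and all }T\ge1 .
\end{equation}

\subsection{Coherent Agents}
\begin{lemma}\label{lem:lowcoh}
$\fR_\coh(T)\ge\min\{T\Delta,\Gamma_\coh(\Delta,\nu)\}/320$.
\end{lemma}
\begin{proof}
Write $G=\Gamma_\coh(\Delta,\nu)$ and $c_M=\Delta+g_M$. Consider an agent whose regret is at most $R$ on every model. Its first episode does not depend on the model, so $R\ge\Delta/2$. Put $t=\lceil8R/\Delta\rceil$, so that $t\Delta\le10R$. If $t>T$, then $R\ge T\Delta/8$ and we are done.

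Otherwise, let $\Psi^s_M$ and $w^M_s$ be the state and the weights just before episode $s$ under model $M$. Put $n_M=\sum_{s\le t}w_s^M$. Then $\sum_\pi n_M(\pi)c_M(\pi)\le t\Delta+R\le11R$.

An episode is block diagonal in $\pi$. Hence episode $s$ changes the inner product of the states under $M$ and $M'$ by at most $2\sum_\pi\rho_\pi(M,M')\sqrt{w_s^M(\pi)w_s^{M'}(\pi)}$. All other operations preserve it. By Cauchy--Schwarz over episodes, for every $s\le t$,
\[
1-\mathrm{Re}\langle\Psi_M^s,\Psi_{M'}^s\rangle\le2D(M,M'),\qquad D(M,M'):=\sum_\pi\rho_\pi(M,M')\sqrt{n_M(\pi)n_{M'}(\pi)} .
\]
For each $\pi$, apply Cauchy--Schwarz over the independent pair $(M,M')$. This gives
\[
\E D\le\sum_\pi\E[n_M(\pi)c_M(\pi)]\Big(\E\frac{\rho_\pi(M,M')^2}{c_M(\pi)c_{M'}(\pi)}\Big)^{1/2}\le\frac{11R}{G}.
\]
So the distributions $n_M/t$ and $n_{M'}/t$ have expected total variation distance at most $2\sqrt{11R/G}$.

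By Markov's inequality, the set $\{\pi:g_M(\pi)\le\Delta\}$ has mass at least $7/8$ under $n_M/t$. By ambiguity and independence, its expected mass under $n_{M'}/t$ is at most $1/2$. Therefore $3/8\le2\sqrt{11R/G}$, which gives $G\le320R$.
\end{proof}

\subsection{Definite and Classical Agents}
\begin{lemma}\label{lem:lowdef}
For $\bullet\in\{\df,\cl\}$, $\ \fR_\bullet(T)\ge\min\{T\Delta,\Gamma_\bullet(\Delta,\nu)/4000\}/30$.
\end{lemma}
\begin{proof}
Let $a=1$ for definite agents and $a=2$ for classical ones. Write $G=\Gamma_\bullet(\Delta,\nu)$ and $b=\min\{T\Delta,G/4000\}$. By averaging, each $\pi$ has a model $N_\pi$ such that $d_M(\pi):=\rho_\pi(M,N_\pi)^a$ satisfies $\E_M\, d_M(\pi)\le m(\pi)/G$. The \emph{reference environment} answers each $\pi$ as $N_\pi$ does.

For a sequence of chosen policies, let $\tau$ be the first index with $\sum_{s\le\tau}m(\pi_s)\ge b$. Since $m>\Delta$, we have $\tau\le T$. Let $\mathcal E_M$ be the event that
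\[
\sum_{s<\tau}d_M(\pi_s)\le\frac1{400}\qquad\text{and}\qquad\sum_{s\le\tau}g_M(\pi_s)\ge\frac b4 .
\]
Fix the sequence and draw $M\sim\nu$. The first condition fails with probability at most $400b/G\le1/10$. For the second, consider
\[
\frac{\sum_{s\le\tau}m(\pi_s)\mathbf 1\{g_M(\pi_s)\ge m(\pi_s)\}}{\sum_{s\le\tau}m(\pi_s)} .
\]
This variable lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and then the second condition holds. Hence $\E_M\Pr_{\rm ref}(\mathcal E_M)\ge1/3-1/10$.

Now fix $M$. Halt the agent once it has chosen $\pi_s$, and before it runs that episode, if $s=\tau$ or $\sum_{s'\le s}d_M(\pi_{s'})>1/400$. The halted run determines $\mathcal E_M$, and the $d_M$-values of its executed episodes always sum to at most $1/400$.

For a definite agent, consider the inner product of the purified states under $M$ and under the reference. For a classical agent, consider the Bhattacharyya coefficient of the two laws of the history. In both cases episode $s$ changes this quantity by at most
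\[
2\sum_{\omega}d_M(\pi_s)\sqrt{\Pr\nolimits_M(\omega)\Pr\nolimits_{\rm ref}(\omega)}\le\sum_\omega d_M(\pi_s)\big(\Pr\nolimits_M(\omega)+\Pr\nolimits_{\rm ref}(\omega)\big),
\]
where $\omega$ ranges over the classical histories, up to the choice of $\pi_s$, in which that episode is executed. These bounds sum to at most $2/400$. So the two halted runs are within $1/10$ in total variation, and $\E_M\Pr_M(\mathcal E_M)\ge2/15$. The regret averaged over $\nu$ is at least $b/30$.
\end{proof}

\section{Analysis of the Audit}\label{app:audit}

In this appendix, $\rho=\rho_{M^\star}$ and $\kappa=\kappa_{M^\star}$. We do not assume that $M^\star\in\cV$.

\begin{lemma}[Audit]\label{lem:audit}
Assume \eqref{eq:inv} and $1\le B\le16T\Delta$. For every design $p$ and both kinds of quantum agent:
\begin{enumerate}
\item[(i)] except with probability $\sqrt\varepsilon$, any alarm is at a policy with $\bk(\pi)\le8B\rho(\pi)$;
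\item[(ii)] if $M^\star$ is exposed, an alarm is raised except with probability $\varepsilon$;
\item[(iii)] the expected regret of the audit is $\tO(B)$.
\end{enumerate}
\end{lemma}

\subsection{A Single Trial}
Fix a precision $\eta$. Write $\ket a=a_0+\sum_\pi a_\pi$, where $a_0$ is the unflagged part and $a_\pi$ is the flagged part with label $\pi$. Put $q_\eta(\pi)=\|a_\pi\|^2\le p(\pi)$ and $q=\sum_\pi q_\eta(\pi)\le1/2$. Let $k_\pi$ be the smallest number in $\{1,2,4,\dots\}$ that exceeds $B\eta/\kappa(\pi)$. Define
\[
W_\eta(J)=J\sum_\pi\min\{J,k_\pi\}\,q_\eta(\pi).
\]
The function $W_\eta$ is nondecreasing, $W_\eta(1)=q$, and $W_\eta(2J)\le4W_\eta(J)$.

Let $E$ be the estimation circuit of the $j$th filter, and let $P_{\rm pass}$ project onto the failure bit being zero. When the filter does not fire, it fixes $a_0$ and multiplies $a_\pi$ by the scalar
\[
t_j(\pi)=\bra0E^\dagger P_{\rm pass}E\ket0\in[0,1],
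\]
which is the probability that $\pi$ passes. There are two cases in which we know this scalar.
\begin{itemize}
\item If $k_\pi$ does not divide $j$, then $o(j)\le k_\pi/2\le B\eta/\kappa(\pi)$. The threshold is at least $\kappa(\pi)$, so $t_j(\pi)\ge1-\varepsilon$.
\item If $2k_\pi$ divides $j$, the threshold is less than $\kappa(\pi)/2$, so $t_j(\pi)\le\varepsilon$.
\end{itemize}

After $j$ iterations without an alarm, the unnormalized state is $\alpha_ja_0+\sum_\pi\beta_j(\pi)a_\pi$. Here $\alpha_0=\beta_0(\pi)=1$, and
\begin{equation}\label{eq:rec}
\begin{gathered}
s_j:=\alpha_j(1-q)-\sum_\pi\beta_j(\pi)q_\eta(\pi),\\
\alpha_{j+1}=2s_j-\alpha_j,\qquad\beta_{j+1}(\pi)=t_{j+1}(\pi)\big(\beta_j(\pi)+2s_j\big).
\end{gathered}
\end{equation}
The number $s_j$ is the inner product of $\ket a$ with a vector of norm at most one, so $|s_j|\le1$. Thus $|\beta(\pi)|$ grows by at most $2$ in each iteration. At each multiple of $2k_\pi$ it drops to at most $\varepsilon(2J+1)\le1$. Also, $\alpha^2(1-q)\le1$. Throughout a trial of length $J$, both before and after each filter, we therefore have
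\begin{equation}\label{eq:amp}
\alpha^2\le2,\qquad|\beta(\pi)|\le5\min\{J,k_\pi\}.
\end{equation}

\begin{lemma}\label{lem:trial}
A trial of length $1$ raises an alarm with probability $W_\eta(1)$. If $W_\eta(J)\le1/100$, a trial of length $J$ raises an alarm with probability at least $W_\eta(J)/2$.
\end{lemma}
\begin{proof}
The first claim is immediate. Let $J\ge2$ and $W=W_\eta(J)$. By \eqref{eq:rec},
\begin{equation}\label{eq:drop}
\alpha_j-\alpha_{j+1}=2\sum_\pi\big(\alpha_j+\beta_j(\pi)\big)q_\eta(\pi).
\end{equation}
We have $q\le W/J$, and \eqref{eq:amp} gives $\sum_\pi|\beta_j(\pi)|q_\eta(\pi)\le5W/J$. Hence $|\alpha_j-1|\le14W\le0.14$ for all $j\le J$, and $s_j\ge0.86\cdot0.99-0.05\ge1/2$.

It follows from \eqref{eq:rec} that $\beta_j(\pi)\ge0$ and $\beta_{j+1}(\pi)\ge t_{j+1}(\pi)(\beta_j(\pi)+1)$. Since $(1-\varepsilon)^J\ge1/2$, we get $\beta_j(\pi)\ge(j\bmod k_\pi)/2$. Both $J$ and $k_\pi$ are powers of two, so
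\[
\sum_{j=0}^{J-1}\big(1+(j\bmod k_\pi)\big)\ge J\min\{J,k_\pi\}/2 .
\]
Summing \eqref{eq:drop} gives $0<\alpha_J\le1-W/2$. The probability of no alarm is $\alpha_J^2(1-q)\le1-W/2$.
\end{proof}

Let $\zeta$ be the probability that one slot raises an alarm. We claim that, for every precision $\eta$ and every length $J$ available to the agent,
\begin{equation}\label{eq:rate}
\zeta\ge\frac1{800\ell^2}\cdot\frac\eta J\,\min\{1,W_\eta(J)\}.
\end{equation}
A slot runs a trial with parameters $(\eta,J')$ with probability at least $\eta/(J'\ell^2)$. We apply Lemma~\ref{lem:trial} to a suitable $J'\le J$. If $W_\eta(J)\le1/100$, take $J'=J$. If $W_\eta(1)>1/100$, take $J'=1$. Otherwise take the largest length $J'$ with $W_\eta(J')\le1/100$, which satisfies $W_\eta(J')\ge1/400$. Each case gives \eqref{eq:rate}.

\subsection{Proof of Lemma~\ref{lem:audit}}

\paragraph{Part (i).} Suppose that $\bk(\pi)>8B\rho(\pi)$. At every precision, either $\bk(\pi)>4B\eta$ or $\rho(\pi)<\eta/2$, and so $q_\eta(\pi)\le\varepsilon p(\pi)$. A trial has at most $J+1$ opportunities to raise an alarm. By \eqref{eq:amp}, each produces an alarm at $\pi$ with probability at most $25J^2q_\eta(\pi)$. Now sum over such $\pi$ and over all slots. Since $B/\Delta\le16T$, the total is at most $\mathrm{poly}(T)\,\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon$.

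\paragraph{Part (ii).} Call $\pi$ \emph{visible} if $\rho(\pi)\ge\bk(\pi)/(2B)$. An invisible policy has $\kappa(\pi)\ge\bk(\pi)/2$. Since $\sum p\bk=\Delta/2$, the invisible policies contribute at most $\Delta/(4B)$ to $\sum p\rho$, and at most $\Delta/(4B^2)$ to $\sum p\rho^2/\kappa$.

For a visible policy, let $\eta$ be the largest integer power of two that is at most $\rho(\pi)$. Then $1\ge\eta>\rho(\pi)/2\ge\bk(\pi)/(4B)\ge\Delta/(4B)$. So $\eta$ is a precision, and $q_\eta(\pi)\ge p(\pi)/2$. Consequently,
\begin{align}
\sum_\pi p(\pi)\rho(\pi)&\le\frac{\Delta}{4B}+4\sum_\eta\eta\,W_\eta(1)\le\frac\Delta{4B}+C\ell^3\zeta,\label{eq:first}\\
\sum_\pi p(\pi)\frac{\rho(\pi)^2}{\kappa(\pi)}&\le\frac\Delta{4B^2}+8\sum_\eta\eta^2\sum_\pi\frac{q_\eta(\pi)}{\kappa(\pi)},\label{eq:second}
\end{align}
where \eqref{eq:first} uses \eqref{eq:rate} with $J=1$.

For a definite agent, \eqref{eq:expdef} and \eqref{eq:first} give $\zeta\ge\Delta/(CB\ell^3)$.

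For a coherent agent, \eqref{eq:expcoh} and \eqref{eq:second} give a precision with $\eta^2\sum_\pi q_\eta(\pi)/\kappa(\pi)\ge\Delta/(16B^2\ell)$. Let $J$ be the smallest number in $\{1,2,4,\dots\}$ that exceeds $B\eta/\Delta$. Then $k_\pi\le J\le4B\eta/\Delta$ for all $\pi$, so $J$ is a length and
\[
\frac\eta J\min\{1,W_\eta(J)\}\ge\min\Big\{\frac\Delta{4B},\ B\eta^2\sum_\pi\frac{q_\eta(\pi)}{\kappa(\pi)}\Big\}\ge\frac\Delta{16B\ell}.
\]
By \eqref{eq:rate}, we again have $\zeta\ge\Delta/(CB\ell^3)$. The slots are independent, so (ii) follows for both agents.

\paragraph{Part (iii).} The reflection about $\ket a$ runs the flag circuit backward, reflects about the known initial superposition, and runs the flag circuit forward. Every episode of a trial therefore lies inside a circuit that is controlled on the label. Such a circuit does not change the weight of any label.

By \eqref{eq:amp}, and since $g_{M^\star}\le\kappa$ and $g_{M^\star}(\pi_0)\le8\Delta$, the expected regret of any one episode of a trial is at most
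\[
16\Delta+2\sum_\pi p(\pi)\kappa(\pi)+\sum_\pi\beta(\pi)^2q_\eta(\pi)\kappa(\pi).
\]
By \eqref{eq:first}, $\sum p\kappa\le\sum p\bk+\sum p\rho\le\Delta+C\ell^3\zeta$. For a definite agent $\beta=1$, so the last sum obeys the same bound.

For a coherent agent, we split the last sum according to the value $k$ of $k_\pi$, which is always a length. The group with $k=1$ contributes at most $25\sum p\kappa$. In a group with $k\ge2$, every price is at most $2B\eta/k$. The flagged weight of the group is at most $1$, and by \eqref{eq:amp} it is also at most $25W_\eta(k)$. By \eqref{eq:rate}, the group contributes at most
\[
50B\cdot\frac\eta k\min\{1,W_\eta(k)\}\le CB\ell^2\zeta .
\]
For both agents, each episode of a trial thus has expected regret $\tO(\Delta+B\zeta)$.

The flag circuit uses $\tO(1/\eta)$ episodes, and the $j$th filter uses $\tO(o(j)/\eta)$. Since $\sum_{j\le J}o(j)\le J(1+\log_2J)$, a trial uses $\tO(J/\eta)$ episodes. Once $(\eta,J)$ is drawn, the trial is run with probability $\eta/J$. So a slot has expected regret $\tO(\Delta+B\zeta)$. The expected number of slots is at most $\tO(B/\Delta)$, and it is also at most $1/\zeta$. The total is $\tO(B)$. \qed

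\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Existence of a Design}
\begin{lemma}\label{lem:design}
Whenever Algorithm~\ref{alg:main} reaches Line~\ref{line:audit}, some design exposes more than half of $\cV$.
\end{lemma}
\begin{proof}
Write $\Gamma=\Gamma_\bullet(\Delta)\ge1$. Call a distribution $\nu$ on $\cV$ \emph{smooth} if $\nu(M)\le2/|\cV|$ for all $M$. Every policy has gap at most $\Delta$ in fewer than a quarter of the models in $\cV$. Hence every smooth $\nu$ is $\Delta$-ambiguous. Fix such a $\nu$, and let $\pi$ attain the minimum in $\Gamma_\bullet(\Delta,\nu)$. We omit the argument $\pi$ below. For $M\in\cV$,
\[
\kappa_M\le\tfrac32(\Delta+g_M),\qquad\rho_\pi(M,M')\le\rho_M+\rho_{M'}.
\]

\emph{Definite agents.} We have $m_\nu\le2\Gamma\,\E\rho_M$. On the event $g_M\le m_\nu$, which has probability at least $1/2$, we have $\bk\le\kappa_M+\rho_M\le3m_\nu+\rho_M$. Averaging over this event gives $\bk\le3m_\nu+2\E\rho_M\le8\Gamma\,\E\rho_M$. So the score $S(M,\pi):=\rho_M/\bk$ has mean at least $\gamma:=2/B$.

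\emph{Coherent agents.} Let $S(M,\pi):=\rho_M^2/(\kappa_M\bk)$, and let $\sigma$ be its mean. If $\kappa_M<\bk/2$, then $\rho_M>\bk/2$. Therefore
\[
\frac1{\kappa_M}\le\frac2\bk+\frac{4\rho_M^2}{\bk^2\kappa_M},\qquad\text{and so}\qquad\E\frac1{\kappa_M}\le\frac{2+4\sigma}\bk .
\]
It follows that
\[
\frac1{\Gamma^2}\le\frac94\,\E\frac{2\rho_M^2+2\rho_{M'}^2}{\kappa_M\kappa_{M'}}=9\,\E\frac{\rho_M^2}{\kappa_M}\cdot\E\frac1{\kappa_M}\le18\sigma(1+2\sigma).
\]
Hence $\sigma\ge1/(54\Gamma^2)\ge\gamma:=2/B^2$.

In both cases, every smooth $\nu$ has a policy whose mean score is at least $\gamma$. The smooth distributions form a compact convex set. By the minimax theorem, there is a distribution $\lambda$ on $\Pi$ with $\E_{M\sim\nu}\E_{\pi\sim\lambda}S(M,\pi)\ge\gamma$ for every smooth $\nu$. The uniform distribution on any set of at least $|\cV|/2$ models is smooth. So more than half of $\cV$ satisfies $\E_{\pi\sim\lambda}S(M,\pi)\ge\gamma$. These models are exposed by the design $p(\pi)=\Delta\lambda(\pi)/(2\bk(\pi))$.
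\end{proof}

\subsection{Localization}
\begin{lemma}[Refinement]\label{lem:refine}
Fix $\pi$ and $e\in(0,2]$. Suppose that we know a vector $\chi\in\{\psi_{M,\pi}:M\in\cM\}$ within distance $e$ of $\psi_{M^\star,\pi}$. Then $\tO(L/e)$ episodes with policy $\pi$ find such a vector within distance $e/2$, except with probability $\varepsilon$.
\end{lemma}
\begin{proof}
The candidates are the vectors $\psi_{M,\pi}$ within distance $e$ of $\chi$. Write a candidate as $\psi=\cos\theta\,\chi+\sin\theta\,v$, where $v\perp\chi$ is a real unit vector and $0\le\theta\le2\arcsin(e/2)$. Let $K$ be the largest odd integer that is at most $\max\{1,1/(2e)\}$. Then $K\ge1/(6e)$. Define
\[
\psi^{(K)}=\big[(2\psi\psi^\dagger-I)(2\chi\chi^\dagger-I)\big]^{(K-1)/2}\psi=\cos(K\theta)\,\chi+\sin(K\theta)\,v .
\]
For the true $\psi$, this state can be prepared with $K$ episodes, because $2\psi\psi^\dagger-I=U_\pi(2\ket0\bra0-I)U_\pi^\dagger$.

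Suppose that $K>1$. Then all the vectors $\psi^{(K)}$ lie within $45^\circ$ of $\chi$. The exponential map of the sphere at $\chi$ sends $\theta v$ to $\psi$ and $K\theta v$ to $\psi^{(K)}$. It is $1$-Lipschitz, and its inverse on this cap is $2$-Lipschitz for the Euclidean distance. So any two candidates satisfy
\[
\|\psi^{(K)}-\psi'^{(K)}\|\ge\tfrac K2\|\psi-\psi'\|,\qquad\langle\psi^{(K)},\psi'^{(K)}\rangle\ge0 .
\]
Both inequalities also hold for $K=1$.

After this transformation, a candidate that was farther than $e/2$ from the truth is at distance at least $1/24$ from it, and has fidelity at most $1-1/1152$. The true candidate has fidelity $1$. Apply Lemma~\ref{lem:shadow} with accuracy $1/2500$, and return the candidate with the largest estimate.
\end{proof}

\begin{lemma}\label{lem:local}
Assume \eqref{eq:inv} and $\bk(\pi)\le8B\rho_{M^\star}(\pi)$. If no refinement fails, then $\textsc{Localize}(\pi)$ has regret $\tO(LB)$, keeps at most half of $\cV$, and does not delete $M^\star$.
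\end{lemma}
\begin{proof}
Write $\rho=\rho_{M^\star}(\pi)$. A refinement at radius $e$ is run only if the ball of radius $e$ around the current center $\chi$ holds more than half of $\cV$. By the choice of $\varphi_\pi$, the ball of radius $e$ around $\varphi_\pi$ then does so as well. The two balls intersect, so $\rho\le e+\|\chi-\varphi_\pi\|\le3e$. The procedure therefore stops after $\tO(L/\rho)$ episodes. Each costs at most $\kappa_{M^\star}(\pi)\le\bk(\pi)+\rho\le9B\rho$. The other two claims hold by construction.
\end{proof}

\subsection{Upper Bounds in Theorems~\ref{thm:def} and~\ref{thm:coh}}
Say that a \emph{failure} occurs if an estimate in \textsc{Check} is inaccurate, a refinement fails, or an audit has one of the exceptional outcomes in Lemma~\ref{lem:audit}(i) and (ii). We analyze the run up to its first failure.

\paragraph{The invariant.} Initially \eqref{eq:inv} holds. If \textsc{Check} accepts $\pi$, then $V_{M^\star}(\pi)\ge u-4\Delta$, so \eqref{eq:inv} still holds after $\Delta$ is halved. If it rejects, then $V_{M^\star}(\pi)<u-2\Delta$. Every model that is then deleted has $V_M(\pi)\ge u-3\Delta/2$, so $M^\star$ is not deleted. By Lemmas~\ref{lem:audit} and~\ref{lem:local}, $M^\star$ is not deleted after an audit either. Hence $\cV$ becomes empty only if it never contained $M^\star$. In that case $V^*_{M^\star}<u-\Delta/2$, and lowering $u$ preserves \eqref{eq:inv}.

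\paragraph{The number of iterations.} Every phase has $\Delta>1/T$. By \eqref{eq:inv}, each value of $\Delta$ is used in at most $17$ phases. Each iteration of the inner loop ends the phase or removes at least a quarter of $\cV$. There are therefore $O(L\log T)$ iterations in all. By the choice of $\varepsilon$, the probability of a failure is at most $1/T$, so failures add at most $1$ to the regret.

\paragraph{The regret.} If \textsc{Check} reaches accuracy $e<1$, the previous estimate shows that $V_{M^\star}(\pi)\ge u-2\Delta-4e$. The gap of $\pi$ is then at most $6e$. So each of its $O(\log T)$ estimates costs $\tO(1)$. By Lemmas~\ref{lem:audit} and~\ref{lem:local}, an audit and a localization together cost $\tO(LB)$ in expectation. During a phase, $\Gamma_\bullet(\Delta)<T\Delta$, and so $B\le16\,\fc_\bullet(T)$. All the phases together therefore cost $\tO(L^2\fc_\bullet(T))$.

When the outer loop ends, $T\Delta\le\Gamma_\bullet(\Delta)$. Playing $\pi_0$ then costs at most $8T\Delta\le8\,\fc_\bullet(T)$. Halting after $T$ episodes can only lower the total. For $\bullet=\df$, every episode uses a definite policy. \qed

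\section{Proofs of the Consequences}\label{app:cons}

\subsection{Proof of Theorem~\ref{thm:red}}

\paragraph{Part (a).} Fix a $\Delta$-ambiguous $\nu$ and a policy $\pi$. Let $m=m_\nu(\pi)$ and $F=\{M:g_M(\pi)\le m\}$, so that $\nu(F)\ge1/2$. The triangle inequality through an independent model drawn from $\nu(\cdot\mid F)$ gives
\[
\E\rho_\pi(M,M')^2\le8\,\E\big[\mathbf 1_F(M)\rho_\pi(M,M')^2\big].
\]
On $F$ we have $\Delta+g_M(\pi)\le2m$, and we always have $\Delta+g_{M'}(\pi)\le2$. Hence
\[
\E\frac{\rho_\pi(M,M')^2}{(\Delta+g_M(\pi))(\Delta+g_{M'}(\pi))}\ge\frac{\E\rho_\pi(M,M')^2}{32m},\qquad\text{and so}\qquad\Gamma_\coh(\Delta)\le6\sqrt{\Gamma_\cl(\Delta)} .
\]
By \eqref{eq:coef}, every $\Delta$ satisfies $N\Delta\le\fc_\cl(N)$ or $\Gamma_\cl(\Delta)\le\fc_\cl(N)$. Therefore
\[
\fc_\coh(T)\le\max\Big\{\frac TN\,\fc_\cl(N),\ 6\sqrt{\fc_\cl(N)}\Big\}.
\]
The first claim follows from \eqref{eq:lower} and Theorem~\ref{thm:coh}. For the second, take $N=\lceil(AT^2)^{1/(2-\alpha)}\rceil$.

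\paragraph{Part (b).} Put $G=T^{\alpha/(2-\alpha)}$, $\delta=G/(4T)$ and $K=\lceil G^2\rceil$. Then $\delta\le1/4$ and $2\le K\le T^2$. The initial state has actions $0,1,\dots,K$. The terminal states are \emph{win}, with return $1$, and \emph{lose} and the labels $1,\dots,K$, with return $0$. Model $i\in\{1,\dots,K\}$ has the following transitions:
\begin{itemize}
\item action $j\ge1$ leads to \emph{win} with probability $\frac12+\delta\mathbf 1\{j=i\}$, and otherwise to \emph{lose};
\item action $0$ leads to the label $i$ with probability $G^{-2}$, and otherwise to \emph{lose}.
\end{itemize}
A classical agent can play action $1$ throughout. Alternatively, it can play action $0$ until the label appears and then play optimally. Hence
\[
\fR_\cl(N)\le\min\{N\delta,G^2\}\le(NG/T)^\alpha\,G^{2(1-\alpha)}=N^\alpha .
\]

The uniform prior $\nu$ is $\Delta$-ambiguous for $\Delta=\delta/2$. We bound the expectation in $\Gamma_\coh(\Delta,\nu)$ for each action. At action $0$, we have $\rho^2\le2/G^2$ and all gaps are at least $1/2$, so the expectation is at most $8/G^2$. At an action $j\ge1$, two models differ with probability at most $2/K$, and then $\rho^2\le4\delta^2$. So the expectation is at most $32/K\le32/G^2$. Thus $\Gamma_\coh(\Delta,\nu)\ge G/6$ and $T\Delta=G/8$. Lemma~\ref{lem:lowcoh} gives $\fR_\coh(T)=\Omega(G)$. \qed

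\subsection{Proof of Theorem~\ref{thm:sep}}
Let $K=\lceil\sqrt T\rceil$ and $\delta=1/(2K)$. There are three terminal states, with returns $0$, $\frac12$ and $\frac12+\delta$. In model $i\in\{1,\dots,K\}$, action $0$ returns $\frac12$, action $i$ returns $\frac12+\delta$, and the other $K-1$ actions return $0$. A classical agent can stay at action $0$ or try all the actions. So $\fR_\cl(N)\le\min\{N\delta,K\}\le\sqrt N$.

For definite agents, take the uniform prior, which is $\Delta$-ambiguous for $\Delta=\delta/2$. Action $0$ has $\rho=0$. Every other action has median gap at least $1/2$ and $\E\rho\le2\sqrt2/K$. Hence $\Gamma_\df(\Delta,\nu)\ge K/6$, and $T\Delta\ge\sqrt T/8$. Lemma~\ref{lem:lowdef} gives $\fR_\df(T)=\Omega(\sqrt T)$.

For coherent agents, let $\nu$ be any $\Delta$-ambiguous prior. Action $0$ forces $\Delta<\delta$, and action $j$ forces $\nu(j)\le1/2$. Choose $j$ with $\nu(j)\ge1/K$. With probability $2\nu(j)(1-\nu(j))\ge1/K$, exactly one of $M,M'$ equals $j$. On that event, action $j$ has $\rho^2=2$ and $(\Delta+g_M)(\Delta+g_{M'})\le2\Delta$. The expectation in $\Gamma_\coh(\Delta,\nu)$ is therefore at least $1/(K\Delta)\ge1$. So $\Gamma_\coh(\Delta)=1$ for every $\Delta$, and Theorem~\ref{thm:coh} completes the proof. \qed

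\subsection{Proof of Proposition~\ref{prop:rank}}
Let $\nu$ be $\Delta$-ambiguous and write $m=m_\nu$. All models below lie in the support of $\nu$. For a model $M'$, put $F=\{N:g_{M'}(\pi_N)\ge m(\pi_N)\}$. We have $\E_{M'}\nu(F)\ge1/2$, so $\nu(F)\ge1/4$ with probability at least $1/3$. Fix such an $M'$. For $N\in F$,
\[
\langle X(N),Y(N)\rangle\ge g_{M'}(\pi_N)-\Delta/2\ge m(\pi_N)/2 .
\]
Define $Q(N,M)=\langle X(N),Y(M)\rangle/\langle X(N),Y(N)\rangle$. Then $|Q(N,M)|\le2A\rho_{\pi_N}(M,M')/m(\pi_N)$.

Evaluate $Q$ on $2d+2$ independent draws from $\nu(\cdot\mid F)$. The resulting matrix has unit diagonal and rank at most $d$. A strictly diagonally dominant matrix is nonsingular, so at most $d$ rows have absolute off-diagonal sum less than $1$. The mean absolute off-diagonal entry is therefore at least $1/(6d)$. Removing the conditioning and averaging over $M'$ gives
\[
\E_N\frac{\E_{M,M'}\,\rho_{\pi_N}(M,M')}{m(\pi_N)}\ge\frac13\cdot\frac1{16}\cdot\frac1{12Ad}=\frac1{576Ad}.
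\]
Some policy $\pi_N$ attains at least this average, which proves the bound. \qed

\medskip
Finally, consider linear mixture MDPs with dimension $d$, horizon $H$, parameters $\theta_h^M$ and features $\phi_V$, so that the expectation of $V$ at the next state is $\phi_V(s,a)^\top\theta_h^M$. Let $V^N_{h+1}$ be the normalized value function of $\pi_N$ in the model $N$. Take
\[
X(N)=\big(\E^{M',\pi_N}\phi_{V^N_{h+1}}(s_h,a_h)\big)_{h\le H},\qquad Y(M)=\big(\theta_h^M-\theta_h^{M'}\big)_{h\le H}.
\]
The first condition of the proposition is the simulation lemma. For the second, each of the $H$ terms is bounded in absolute value by the expected total variation distance between the two kernels at that step, which is at most $2\rho_{\pi_N}(M,M')$. So the proposition applies with dimension $dH$ and $A=2H$.

\end{document}
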